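\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\arr}{\operatorname{arr}}
\newcommand{\paths}{\mathcal{P}}
\newcommand{\MPC}{\textsc{MPC-TRF}}

\title{Minimum-Peak-Cost Temporally Repeated Flows\\
in Unit-Cost Series-Parallel Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The peak cost of a flow over time measures the resources that must be available at the busiest moment. Anapolska et al.\ showed that, in two-terminal series-parallel networks with unit costs, a greedy algorithm minimises the peak cost among fractional temporally repeated flows that meet a given demand. Their proof is a long sequence of rerouting and path exchange arguments.

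We give a short, self-contained proof, which consists of one identity, one induction over the series-parallel structure, and the fact that a convex function lies below its chords. Under the same assumptions, it yields more: the greedy flow minimises the cost at every point in time simultaneously.
\end{abstract}

\section{Introduction}

Flows over time describe transportation in networks whose arcs take time to traverse. If the transported goods tie up vehicles or staff, then the size of the fleet or workforce is set by the busiest moment of the plan. Anapolska et al.~\cite{source} model this by the \emph{peak cost} of a flow over time. They minimise it over \emph{temporally repeated flows}, which feed a fixed set of paths at constant rates, and call the resulting problem \MPC.

Their central algorithmic theorem concerns two-terminal series-parallel networks with unit costs. It states that the fractional problem is solved, for every feasible demand, by filling shortest paths one after another until the demand is met~\cite[Section~4.1]{source}. The algorithm takes a few lines to describe, while its analysis takes many pages. In this note, we prove the theorem in little more than one page.

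\subsection{Related work}

\paragraph*{Maximum and earliest arrival flows}
Temporally repeated flows go back to Ford and Fulkerson~\cite{FF}, who show that they attain the maximum value of a flow over time. An earliest arrival flow maximises the amount delivered by every deadline at once. Such flows exist for a single source and sink~\cite{Gale}, and they can be chosen to have latest departures as well~\cite{Minieka}. Fleischer and Skutella~\cite{FS} relate these two properties to the minimum total cost in unit-cost networks.

\paragraph*{Series-parallel networks}
Bein, Brucker and Tamir~\cite{BBT} show that greedy augmentation along cheapest paths, without backward arcs, finds static minimum-cost flows in series-parallel networks. Hoffman~\cite{Hoffman} treats more general path weights. Building on~\cite{BBT}, Ruzika, Sperber and Steiner~\cite{RSS} prove that the greedy method gives a temporally repeated earliest arrival flow. Our Lemma~\ref{lem:greedy} is, in substance, their result, and we do not claim it as new. We prove it from scratch. The induction we use can be read as a dual form of the familiar composition of cost functions along a series-parallel decomposition~\cite{BBT,BT}.

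\paragraph*{Peak costs}
For unit costs, Anapolska et al.~\cite{source,journal} express the peak cost as the flow value minus twice the amount delivered by half the time horizon. Together with~\cite{RSS}, this settles the case of \emph{maximum} demand in series-parallel networks. For arbitrary demand, the proof in~\cite{source} takes a different route. It reroutes an optimal flow until every arc of a shortest path is sufficiently loaded, swaps path segments along an extremal cover of that path until the path itself carries this load, and finishes by induction on the demand. Both exchange steps need case distinctions and rely on the forbidden subgraph of series-parallel graphs. We know of no other proof for arbitrary demand.

\subsection{Our contribution}

We show that the connection to earliest arrivals, observed in~\cite{source} for maximum demand, handles all demands. The apparent obstacle is that a greedy flow which stops early is in general not an earliest arrival flow. It is, however, unbeaten up to the length of its last path, and from then on its arrival curve is a straight line. The arrival curve of any other temporally repeated flow of the same value is convex and has the same endpoint, so it stays below that line. Since the cost at each time is determined by the arrival curve (Lemma~\ref{lem:cost}), optimality follows.

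This argument never modifies a path decomposition, does not distinguish short paths from long ones, and does not need to locate the peak. It uses only the recursive definition of series-parallel graphs and no result from the literature. It also gives a stronger conclusion: in unit-cost series-parallel networks, the greedy flow is cheapest at \emph{every} time among the fractional temporally repeated flows meeting the demand (Theorem~\ref{thm:main}). The integral result for maximum demand follows as Corollary~\ref{cor:int}. The hardness results of~\cite{source}, and its results on other classes of instances, are not the subject of this note.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:unit} contains the proof, and Section~\ref{sec:outlook} concludes.

\section{Preliminaries and definitions}\label{sec:prelim}

We use the continuous time model of~\cite{source} and write $x^+=\max\{x,0\}$.

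\subsection{Notation and preliminaries}

A \emph{network} is a digraph $G=(V,A)$, possibly with parallel arcs, with a source $s$ and a sink $t$. Each arc $a$ has a capacity $u_a\in\mathbb{N}$, a transit time $\tau_a\in\mathbb{N}_0$ and a cost $c_a\in\mathbb{N}_0$. The network has \emph{unit costs} if $c\equiv1$. A \emph{path} is always a directed simple path from the source to the sink of the network under discussion. The set of paths is $\paths$, and the \emph{length} of a path $p$ is $\tau(p)=\sum_{a\in p}\tau_a$.

\begin{definition}[Series-parallel network]
A network is \emph{(two-terminal) series-parallel} if it is a single arc $(s,t)$, or if it arises from two disjoint series-parallel networks $G_1$ and $G_2$ in one of two ways. The \emph{parallel composition} identifies the two sources and identifies the two sinks. The \emph{series composition} identifies the sink of $G_1$ with the source of $G_2$.
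\end{definition}

The paths of a parallel composition are those of $G_1$ together with those of $G_2$. The paths of a series composition are the concatenations of a path of $G_1$ with a path of $G_2$.

\begin{definition}[Temporally repeated flow]
A \emph{path flow} is a function $y\colon\paths\to\mathbb{R}_{\geq0}$ whose \emph{load} $\sum_{p\ni a}y(p)$ on each arc $a$ is at most $u_a$. For a time horizon $T$, the \emph{temporally repeated flow} $f_y$ sends flow into each path $p$ at rate $y(p)$ during $[0,T-\tau(p))$, and this flow travels along $p$ without waiting. In particular, paths of length at least $T$ transport nothing.
\end{definition}

The \emph{arrival curve} of a path flow $y$ is
\[
  \arr_y(\theta)=\sum_{p\in\paths}y(p)\,\bigl(\theta-\tau(p)\bigr)^+ ,\qquad\theta\geq0 .
\]
It is a convex function. For $\theta\leq T$, it gives the amount that $f_y$ delivers to the sink by time $\theta$. The \emph{value} of $f_y$ is $|f_y|=\arr_y(T)$.

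\subsection{Problem statement and properties}

Let $f_a(\xi)$ be the rate at which a flow $f$ enters arc $a$ at time $\xi$, taken to be zero for $\xi<0$. The \emph{cost at time $\theta$} and the \emph{peak cost} of $f$ are
\[
  c(f,\theta)=\sum_{a\in A}c_a\int_{\theta-\tau_a}^{\theta}f_a(\xi)\,d\xi
  \qquad\text{and}\qquad
  c^{\max}(f)=\max_{\theta\in[0,T)}c(f,\theta).
\]

\begin{definition}[Fractional \MPC~\cite{source}]
Given a network, a time horizon $T\in\mathbb{N}$ and a demand $D\in\mathbb{N}$, find a temporally repeated flow of value at least $D$ whose peak cost is minimum. The instance is \emph{feasible} if some temporally repeated flow has value at least $D$.
\end{definition}

With unit costs, $c(f,\theta)$ is the amount of flow in transit at time $\theta$. The following identity extends the formula of~\cite{source} from $\theta=T/2$ to all times.

\begin{lemma}\label{lem:cost}
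In a unit-cost network, every path flow $y$ and every $\theta\in[0,T]$ satisfy
\[
  c(f_y,\theta)=|f_y|-\arr_y(T-\theta)-\arr_y(\theta).
\]
\end{lemma}

\begin{proof}
The amount in transit is the amount that has departed minus the amount $\arr_y(\theta)$ that has arrived. By time $\theta$, the amount that has departed along a path $p$ is
\[
  y(p)\min\bigl\{\theta,\,(T-\tau(p))^+\bigr\}
  =y(p)\bigl(T-\tau(p)\bigr)^+-y(p)\bigl(T-\theta-\tau(p)\bigr)^+ .
\]
Summing over all paths gives $|f_y|-\arr_y(T-\theta)$.
\end{proof}

\section{Unit-cost series-parallel networks}\label{sec:unit}

We first compare the arrival curve of a greedy flow with those of all other path flows. We then apply this comparison to the algorithm.

\subsection{Greedy sequences}

An arc is \emph{saturated} by a path flow if its load equals its capacity, and a path is \emph{open} if it has no saturated arc. We identify a sequence of paths with rates with the function that assigns to each path the sum of its rates.

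\begin{definition}[Greedy sequence]
A sequence $g=\bigl((p_1,r_1),\dots,(p_k,r_k)\bigr)$ of paths $p_i$ with rates $r_i>0$, where $k\geq0$, is \emph{greedy} if it respects the capacities and each $p_i$ is a shortest path among those left open by the first $i-1$ terms. We write $\lambda(g)$ for the length of the last path, with $\lambda(g)=0$ if $k=0$. We write $\ell(g)$ for the length of a shortest path left open by $g$, with $\ell(g)=\infty$ if there is none.
\end{definition}

The rates need not be maximal, and paths may repeat. This freedom is what lets the property pass to subnetworks. Every prefix of a greedy sequence is greedy. As the set of open paths only shrinks along the sequence,
\begin{equation}\label{eq:mono}
  \tau(p_1)\leq\dots\leq\tau(p_k)\leq\lambda(g)\leq\ell(g).
\end{equation}

\begin{lemma}[cf.~\cite{BBT,RSS}]\label{lem:greedy}
Let $g$ be a greedy sequence and $y$ a path flow in a series-parallel network $G$. Then $\arr_y(\theta)\leq\arr_g(\theta)$ for every real $\theta$ with $0\leq\theta\leq\ell(g)$.
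\end{lemma}

\begin{proof}
We use induction on the number of arcs. Let $G$ be a single arc $a$. If $g$ saturates $a$, then $y\leq g$ and the claim follows. Otherwise $\theta\leq\ell(g)=\tau_a$, and both sides are zero.

Now let $G$ be composed of $G_1$ and $G_2$. For $j\in\{1,2\}$, obtain $y_j$ and $g_j$ from $y$ and $g$ by replacing each path with its part in $G_j$ and dropping the paths that avoid $G_j$; rates of coinciding parts add up. This preserves the loads on the arcs of $G_j$. The sequence $g_j$ is greedy in $G_j$: if the part of some $p_i$ in $G_j$ were longer than a path of $G_j$ open at that stage, then substituting the latter would give an open path of $G$ shorter than $p_i$. Hence the induction hypothesis applies to $g_j$ and $y_j$.

\smallskip\noindent\emph{Parallel composition.}
Here $\theta\leq\ell(g)=\min\{\ell(g_1),\ell(g_2)\}$, so
\[
  \arr_y(\theta)=\arr_{y_1}(\theta)+\arr_{y_2}(\theta)
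  \leq\arr_{g_1}(\theta)+\arr_{g_2}(\theta)=\arr_g(\theta).
\]

\noindent\emph{Series composition.}
We may assume that $\lambda(g)\leq\theta$. Otherwise, cut $g$ off just before its first path longer than $\theta$. That path is a shortest open path for the remaining prefix, so $\theta\leq\ell(g)$ still holds, and $\arr_g(\theta)$ does not increase. We now have
\[
  \lambda(g_1)+\lambda(g_2)=\lambda(g)\leq\theta\leq\ell(g)=\ell(g_1)+\ell(g_2).
\]
Since $\lambda(g_j)\leq\ell(g_j)$, we can split $\theta=\theta_1+\theta_2$ with $\lambda(g_j)\leq\theta_j\leq\ell(g_j)$ for $j\in\{1,2\}$. Every path $p$, with parts $q_1$ in $G_1$ and $q_2$ in $G_2$, satisfies
\[
  \bigl(\theta-\tau(p)\bigr)^+\leq\bigl(\theta_1-\tau(q_1)\bigr)^++\bigl(\theta_2-\tau(q_2)\bigr)^+ .
\]
For the paths of $g$ this is an equality, because~\eqref{eq:mono} applied to $g_j$ gives $\tau(q_j)\leq\lambda(g_j)\leq\theta_j$. Summing with the rates of $y$ and of $g$, respectively, and using the induction hypothesis in between, we get
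\[
  \arr_y(\theta)\leq\arr_{y_1}(\theta_1)+\arr_{y_2}(\theta_2)
  \leq\arr_{g_1}(\theta_1)+\arr_{g_2}(\theta_2)=\arr_g(\theta).\qedhere
\]
\end{proof}

\subsection{The successive shortest path algorithm}

The algorithm MSSP of~\cite{source} starts with the empty sequence $g$ and repeats the following steps while $|f_g|<D$.
\begin{enumerate}
  \item If $\ell(g)\geq T$, report that the instance is infeasible and stop.
  \item Choose any shortest open path $p$, and let $b$ be the least unused capacity of an arc of $p$.
  \item Append $p$ to $g$ with rate $\min\bigl\{b,\ (D-|f_g|)/(T-\tau(p))\bigr\}$.
\end{enumerate}
When the loop ends, it returns $f_g$. In~\cite{source}, the instance is assumed to be feasible, and Step~1 only tests whether an open path exists. As we show next, Step~1 never stops the algorithm on a feasible instance, so the two versions agree there.

\begin{theorem}\label{thm:main}
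Consider an instance of fractional \MPC{} on a two-terminal series-parallel network with unit costs. MSSP stops after $O(|A|^2)$ arithmetic operations, and it reports infeasibility exactly if the instance is infeasible. Otherwise it returns a flow $f_g$ of value $D$ such that
\[
  c(f_g,\theta)\leq c(f,\theta)\qquad\text{for all }\theta\in[0,T]
\]
and all temporally repeated flows $f$ with horizon $T$ and $|f|\geq D$. In particular, $f_g$ has minimum peak cost.
\end{theorem}

\begin{proof}
The sequence $g$ is greedy throughout. Each appended path saturates a new arc or completes the demand, so there are $O(|A|)$ iterations. Each takes $O(|A|)$ operations, since $G$ is acyclic. If the algorithm stops in Step~1, then Lemma~\ref{lem:greedy} with $\theta=T$ gives $|f_y|\leq|f_g|<D$ for all path flows $y$, so the instance is infeasible. Otherwise it ends with $|f_g|=D$ and $\lambda:=\lambda(g)<T$.

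Let $f=f_y$ have value at least $D$. Scaling $y$ down does not increase the cost at any time, so we may assume that $|f_y|=D$. We claim that
\begin{equation}\label{eq:dom}
  \arr_y\leq\arr_g\quad\text{on }[0,T].
\end{equation}
On $[0,\lambda]$, this is Lemma~\ref{lem:greedy}, as $\lambda\leq\ell(g)$. On $[\lambda,T]$, the function $\arr_g$ is affine, because no path of $g$ is longer than $\lambda$. Hence $\arr_y-\arr_g$ is convex on this interval. It is at most zero at $\lambda$ and equals $D-D=0$ at $T$, so it is at most zero in between. This proves~\eqref{eq:dom}. By Lemma~\ref{lem:cost}, for all $\theta\in[0,T]$,
\[
  c(f_g,\theta)=D-\arr_g(T-\theta)-\arr_g(\theta)
  \leq D-\arr_y(T-\theta)-\arr_y(\theta)=c(f_y,\theta).\qedhere
\]
\end{proof}

The result of~\cite{source,journal} on integral maximum flows is a special case.

\begin{corollary}\label{cor:int}
If, in Theorem~\ref{thm:main}, $D$ is the maximum value of a temporally repeated flow with horizon $T$, then all rates chosen by MSSP are integers.
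\end{corollary}

\begin{proof}
In every iteration the rate equals $b$, since otherwise choosing $b$ would give a flow of value greater than $D$. The capacities are integers, so by induction every $b$ is an integer.
\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

In unit-cost series-parallel networks, the greedy flow has the highest arrival curve among all fractional temporally repeated flows of its value, and therefore the lowest cost at every time. It thus also minimises every objective that is monotone in the function $c(f,\cdot)$, such as the total cost or the time spent above a given resource level.

The two assumptions on the network enter separately: unit costs only in Lemma~\ref{lem:cost}, and the series-parallel structure only in Lemma~\ref{lem:greedy} and the running time. Our argument does not cover arbitrary arc costs, for which the cost at a given time is no longer determined by the arrival curve. It therefore leaves untouched the question, raised in~\cite{source}, of the complexity of fractional \MPC{} in general.

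\end{document}
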